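# ASYMPTOTICS OF THE SPHERING MATRIX BY LINEAR INTERPOLATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Zhang's (1998) limit theorem for powers of an estimated dispersion matrix, which include the square root sphering matrix. The proof substitutes a matrix into the error formula for linear interpolation. It assumes only that the estimation error, multiplied by a factor tending to infinity, converges weakly, and that with probability tending to one the rank is not overestimated. Zhang's density condition is not needed. The same argument covers a convergent sequence of population matrices obeying the same rank bound. We also give short proofs of Zhang's criterion for distinct eigenvalues and, under his regularity conditions, of his results on projection pursuit (PP) for elliptical populations.

*Key words and phrases:* Sphering, dispersion matrix, matrix powers, linear interpolation, projection pursuit.

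## 1. Introduction

Before searching multivariate data for nonlinear structure, one usually removes location and dispersion. Given observations $X_n=(x_1,\dots,x_n)$ in $R^p$ and estimates $\mu_n$, $\Sigma_n$, the square root decomposition (SRD) does this by the transformation

$$X_n\mapsto \Sigma_n^{-1/2}(X_n-\mu_n\mathbf 1^\tau).$$

Inference from the sphered data therefore calls for the limit law of $\Sigma_n^{-1/2}$.

The main result of Zhang (1998), his Theorem 2.1 with its Corollary, gives the limit law of $\Sigma_n^l$ for every real $l\ne0$. He first shows that a symmetric random matrix with a density has distinct eigenvalues, using the discriminant and a lemma of Okamoto (1973). He then applies almost sure representation and a modification of a perturbation lemma of Li and Zhang (1993), which requires this distinctness. The perturbation argument is not written out in his paper.

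A better known route is the delta method, with the derivative formula of Daletskii and Krein (1965). It also avoids the density condition, so we do not claim the removal of that condition as a new fact. On this route the work lies in proving the derivative formula. This has been done in several ways:

- by treating polynomials first and then approximating (Bhatia (1997), Theorem V.3.3);
- by contour integrals of resolvents (Cupidon et al. (2007), Carlsson (2018b));
- for the square root of a positive definite matrix, by a Sylvester equation (Del Moral and Niclas (2017));
- by the identity of Löwner (1934), which relates the eigenbases of the perturbed and unperturbed matrices. Its multiplier depends on the perturbation, and a second step compares it with the unperturbed multiplier (see Coine et al. (2015), Section 3).

Carlsson (2018a, Theorem 2.1) states the formula with a locally uniform quadratic remainder, and comments that this control of the remainder does not seem easy to obtain.

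Our proof obtains the derivative and the remainder in one step. To compute one entry of a matrix function, we replace the function by its chord through the two population eigenvalues $a,b$ belonging to that entry. The error has the factors $t-a$ and $t-b$, and each becomes a copy of the estimation error. There is no approximation argument, contour integral or comparison of eigenbases, and no differentiability of a matrix function is quoted. Repeated eigenvalues need no separate treatment. The tools are the spectral theorem, Rolle's theorem, continuity of eigenvalues and Slutsky's lemma.

The closest earlier work is the last in the list. Our identity (4.2) is an entrywise variant of the remainder formula with second divided differences in Coine et al. (2015). What we offer is its direct derivation, which we have not seen elsewhere. The cutoff at zero that we use for singular matrices appears in the proof of Theorem 3.1 of Carlsson (2018a).

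Section 2 states the results on SRD and Section 3 those on PP. All proofs are in Section 4. The whole proof of the main theorem is Subsection 4.1.

Throughout, $\tau$ denotes transposition, and $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. For a symmetric matrix $S$, we form $g(S)$ by applying $g$ to the eigenvalues and keeping the eigenvectors. We write

$$g[a,b]=\frac{g(a)-g(b)}{a-b}\quad(a\ne b),\qquad g[a,a]=g'(a).$$

*Weyl's inequality* says that the $i$-th largest eigenvalues of two symmetric matrices $S,T$ differ by at most $\|S-T\|$ (Bhatia (1997), Corollary III.2.6).

## 2. Sufficient conditions for weak convergence of SRD

Fix a real $l\ne0$. Put $f(t)=t^l$ for $t>0$, with the conventions $f(0)=0$ and $f[0,0]=0$. As in Zhang (1998), $S^l$ means $f(S)$ for nonnegative definite $S$.

### 2.1 *A fixed population dispersion matrix*

Let $\Sigma$ be a nonnegative definite $p\times p$ matrix. Denote its distinct eigenvalues by $\lambda_1,\dots,\lambda_r$ and the orthogonal projections on its eigenspaces by $\Pi_1,\dots,\Pi_r$. Define the linear map

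$$L(V)=\sum_{i,j=1}^r f[\lambda_i,\lambda_j]\,\Pi_iV\Pi_j .$$

Equivalently,

$$u^\tau L(V)v=f[a,b]\,u^\tau Vv\qquad\text{whenever }\Sigma u=au,\ \Sigma v=bv. \tag{2.1}$$

For nonnegative definite random matrices $\Sigma_n$, consider the following conditions, which are Zhang's (C21′) and (C22).

**(A1)** $P(\operatorname{rank}\Sigma_n\le\operatorname{rank}\Sigma)\to1$.

**(A2)** $c_n\to\infty$ and $c_n(\Sigma_n-\Sigma)\xrightarrow{d}V$.

**THEOREM 2.1.** *Under* (A1) *and* (A2),

$$\Sigma_n^l-\Sigma^l=L(\Sigma_n-\Sigma)+O_p(c_n^{-2}), \tag{2.2}$$

*and hence $c_n(\Sigma_n^l-\Sigma^l)\xrightarrow{d}L(V)$.*

*Remark 2.1.* Write $V=AUA^\tau$, where the orthogonal matrix $A$ diagonalizes $\Sigma$, and partition $U$ according to the eigenspaces. Then $L(V)=AU^{(l)}A^\tau$, where

$$U^{(l)}_{ij}=\frac{f(\lambda_i)-f(\lambda_j)}{\lambda_i-\lambda_j}U_{ij}\quad(i\ne j),\qquad
U^{(l)}_{ii}=\begin{cases}l\lambda_i^{l-1}U_{ii},&\lambda_i>0,\\0,&\lambda_i=0.\end{cases}$$

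This is the conclusion of Zhang's Corollary. His further condition (C23′), that $U_{ii}$ has a density whenever $\lambda_i>0$, has been dropped.

*Remark 2.2.* If $\Sigma$ is positive definite, (A1) is automatic, and the theorem is the statement conjectured in Zhang's Remark 2.2. In this case no $f[\lambda_i,\lambda_j]$ vanishes. Thus $L(V)$ has a density on the symmetric matrices if and only if $V$ has one.

The first half of Zhang's result is no longer needed for the limit law. We prove it as well, without discriminants or zero sets of polynomials.

**THEOREM 2.2** (Zhang's Theorem 2.1). *If the entries on and below the diagonal of a symmetric $s\times s$ random matrix have a joint Lebesgue density, then with probability one the matrix has no repeated eigenvalue.*

### 2.2 *Examples*

*Example 1. Sample covariance.* Let $\Sigma_n$ be the sample covariance of i.i.d. observations with finite fourth moments and covariance $\Sigma$ of any rank. The centred observations lie in the range of $\Sigma$ almost surely, which gives (A1). The central limit theorem gives (A2) with $c_n=\sqrt n$. So $\sqrt n(\Sigma_n^l-\Sigma^l)$ has a normal limit, possibly degenerate. The population need not be elliptical or have a density.

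*Example 2. The rank condition.* Take $\Sigma=\operatorname{diag}(1,0)$ and $\Sigma_n=\operatorname{diag}(1,c_n^{-1})$ with $c_n\to\infty$. Then (A2) holds, but $c_n(\Sigma_n^l-\Sigma^l)=\operatorname{diag}(0,c_n^{1-l})$ diverges for $l<1$. Hence (A1) cannot be omitted.

### 2.3 *A varying population dispersion matrix*

**THEOREM 2.3.** *Let $\Omega_n\to\Sigma$ be nonrandom nonnegative definite matrices with $\operatorname{rank}\Omega_n\le\operatorname{rank}\Sigma$ for large $n$. Suppose that* (A1) *holds, $c_n\to\infty$ and $c_n(\Sigma_n-\Omega_n)\xrightarrow{d}V$. Then*

$$c_n(\Sigma_n^l-\Omega_n^l)\xrightarrow{d}L(V).$$

Both rank conditions are automatic for positive definite $\Sigma$. So this contains Zhang's Theorem 2.2, without his conditions on the eigenvectors and eigenvalue spacings of $\Omega_n$ or on the density of $V$.

## 3. Applications to PP

Let $x_i=\mu+\Sigma^{1/2}y_i$, where $\Sigma$ is positive definite and the $y_i$ are i.i.d. with a spherical law $P$. Put $Y_n=(y_1,\dots,y_n)$. Let $\mu_n=\hat\mu(X_n)$ and $\Sigma_n=\hat\Sigma(X_n)$ be affine equivariant, with $\Sigma_n$ positive definite. Let $B_n$ be any $p\times p$ matrix with $B_n^\tau B_n=\Sigma_n^{-1}$. For a function $Q$ of $n$ variables, set

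$$Q_M(X_n)=\sup_{\|\alpha\|=1}Q\big(\alpha^\tau B_n(X_n-\mu_n\mathbf 1^\tau)\big).$$

The next two results are Zhang's Theorems 3.1 and 3.2. He attributes the independence of $B_n$ to Li and Zhang (1993).

**THEOREM 3.1.** *In this setting, $Q_M(X_n)$ does not depend on the choice of $B_n$, and it equals $Q_M(Y_n)$. In particular, its law does not involve $\mu$ or $\Sigma$.*

Let $\xi$ be one coordinate of $y_1$, with distribution function $\Psi$. Let $\ell_j$ be the Legendre polynomial of degree $j$, and put $\phi_j=\ell_j(2\Psi-1)$. The maximized index of Friedman (1987), multiplied by $n$, is

$$T_n=\frac12\sup_{\|\alpha\|=1}\sum_{j=1}^J(2j+1)\Big\{n^{-1/2}\sum_{i=1}^n\phi_j\big(\alpha^\tau B_n(x_i-\mu_n)\big)\Big\}^2 .$$

Write $\nu_n=\sqrt n(P_n-P)$, where $P_n$ is the empirical law of the $y_i$. In these standardized coordinates, Zhang's conditions (C31)–(C33) become the following.

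**(A3)** $\sqrt n(\hat\Sigma(Y_n)-I)=\nu_nM+o_p(1)$ and $\sqrt n\,\hat\mu(Y_n)=\nu_nm+o_p(1)$, where the matrix function $M$ and the vector function $m$ have entries in $L^2(P)$.

**(A4)** $\xi$ has a bounded continuous density, and $E|\xi|<\infty$.

Put $\beta_j=E\phi_j'(\xi)$, $\gamma_j=E\,\xi\phi_j'(\xi)$ and

$$f_{j,\alpha}(y)=\phi_j(\alpha^\tau y)-\tfrac12\gamma_j\,\alpha^\tau M(y)\alpha-\beta_j\,\alpha^\tau m(y).$$

By symmetry, $\beta_j=0$ for even $j$ and $\gamma_j=0$ for odd $j$. The two constants are interchanged in Zhang's displayed definition of these functions; his proof uses them as we do.

**THEOREM 3.2.** *In the same setting, under* (A3) *and* (A4),

$$T_n\xrightarrow{d}\frac12\sup_{\|\alpha\|=1}\sum_{j=1}^J(2j+1)\,W(f_{j,\alpha})^2,$$

*where $W$ is the centred Gaussian process with covariance $EW(k)W(k')=\operatorname{Cov}_P(k,k')$, taken with paths continuous in $\alpha$.*

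## 4. Proofs

### 4.1 *The main theorem*

**LEMMA 4.1.** *Let $g\in C^2(R)$ with $|g''|\le2C$. Let $S,T$ be symmetric matrices and $\Delta=S-T$. If $u,v$ are unit vectors with $Tu=au$ and $Tv=bv$, then*

$$\big|u^\tau\{g(S)-g(T)\}v-g[a,b]\,u^\tau\Delta v\big|\le C\|\Delta\|^2 .$$

**PROOF.** The error formula for linear interpolation at $a,b$ is

$$g(t)=g(a)+g[a,b](t-a)+(t-a)h(t)(t-b),\qquad|h(t)|\le C. \tag{4.1}$$

To check it, take $h(a)=h(b)=0$, and for other $t$ let the equation define $h(t)$. The function $z\mapsto g(z)-g(a)-g[a,b](z-a)-h(t)(z-a)(z-b)$ vanishes at $a,b,t$, doubly at $a$ if $a=b$. Rolle's theorem, applied twice, gives $2h(t)=g''(z)$ for some $z$.

Since (4.1) holds at every eigenvalue of $S$, we may substitute $S$ for $t$. Multiply by $u^\tau$ on the left and $v$ on the right, and use

$$g(a)u^\tau=u^\tau g(T),\qquad u^\tau(S-aI)=u^\tau\Delta,\qquad(S-bI)v=\Delta v .$$

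The result is

$$u^\tau g(S)v=u^\tau g(T)v+g[a,b]\,u^\tau\Delta v+u^\tau\Delta\,h(S)\,\Delta v. \tag{4.2}$$

As $\|h(S)\|\le C$, the lemma follows. ∎

**PROOF OF THEOREM 2.1.** Choose $0<\delta<1$ such that all positive eigenvalues of $\Sigma$ lie in $(\delta,1/\delta)$. Choose $g\in C^2(R)$, with compact support in $(0,\infty)$, equal to $t^l$ on $[\delta,1/\delta]$. Then $g(\Sigma)=\Sigma^l$, and $g[a,b]=f[a,b]$ for all eigenvalues $a,b$ of $\Sigma$.

By (A2), $\|\Sigma_n-\Sigma\|=O_p(c_n^{-1})$. With probability tending to one, the largest $\operatorname{rank}\Sigma$ eigenvalues of $\Sigma_n$ lie in $(\delta,1/\delta)$ by Weyl's inequality, and the others are zero by (A1). On this event $g(\Sigma_n)=\Sigma_n^l$.

Apply Lemma 4.1 with $S=\Sigma_n$ and $T=\Sigma$, letting $u,v$ run through an orthonormal eigenbasis of $\Sigma$. By (2.1), this gives (2.2) entry by entry. Multiply by $c_n$ and use Slutsky's lemma. ∎

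### 4.2 *The remaining results*

**PROOF OF THEOREM 2.2.** Identify the symmetric matrices with $R^{s(s+1)/2}$, and write $|\cdot|$ for Lebesgue measure. It suffices to show that the closed set $N$ of matrices with a repeated eigenvalue is null.

Let $K$ be any cube with sides parallel to the axes, with centre $T$ and half-side $s\varepsilon$. Form $T'$ from $T$ by adding $(i-1)\varepsilon$ to the $i$-th smallest eigenvalue, keeping the eigenvectors. The eigenvalues of $T'$ are at least $\varepsilon$ apart. By Weyl's inequality, the ball $\{S:\|S-T'\|<\varepsilon/2\}$ misses $N$.

This ball lies in $K$, because $\|T'-T\|=(s-1)\varepsilon$ and the norm bounds every entry. By scaling, its volume is $\theta|K|$ with $\theta>0$ depending only on $s$. Thus $|N\cap K|\le(1-\theta)|K|$.

Cover a bounded measurable set $N_0\subset N$ by countably many cubes, sum this inequality, and take the infimum over covers. We obtain $|N_0|\le(1-\theta)|N_0|$, so $|N_0|=0$. ∎

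The last step is the standard argument that a uniformly porous set is null. Another short proof of Theorem 2.2 follows from Lemma 2.1 of Tao and Vu (2014) by induction and Fubini's theorem.

**PROOF OF THEOREM 2.3.** Take $g$ as in the proof of Theorem 2.1. For the reasons given there, $\Omega_n^l=g(\Omega_n)$ for large $n$, and $\Sigma_n^l=g(\Sigma_n)$ with probability tending to one. Let $u_{n1},\dots,u_{np}$ be an orthonormal eigenbasis of $\Omega_n$, with eigenvalues $a_{ni}$. Lemma 4.1 gives

$$c_n(\Sigma_n^l-\Omega_n^l)=\sum_{i,j}g[a_{ni},a_{nj}]\,u_{ni}u_{ni}^\tau\{c_n(\Sigma_n-\Omega_n)\}u_{nj}u_{nj}^\tau+O_p(c_n^{-1}).$$

Every subsequence has a further subsequence along which the nonrandom pairs $(u_{ni},a_{ni})$ converge. Their limits form an orthonormal eigenbasis of $\Sigma$ with its eigenvalues. The function $g[a,b]=\int_0^1g'(a+t(b-a))\,dt$ is continuous, so along this further subsequence the right side converges in distribution to $L(V)$, by (2.1). Since $L$ does not depend on the eigenbasis, the whole sequence converges. ∎

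**PROOF OF THEOREM 3.1.** As $\alpha$ runs over the unit sphere, $a=B_n^\tau\alpha$ runs over the ellipsoid $a^\tau\Sigma_na=1$. Hence

$$Q_M(X_n)=\sup\{Q(a^\tau(X_n-\mu_n\mathbf 1^\tau)):a^\tau\Sigma_na=1\},$$

which does not involve $B_n$. By equivariance, the substitution $a'=\Sigma^{1/2}a$ turns this expression into $Q_M(Y_n)$. ∎

For the last proof we quote a standard fact. If $\phi$ is bounded, continuous and monotone, the functions $y\mapsto\phi(a^\tau y-b)$ form a bounded, pointwise measurable VC-subgraph class, and hence a Donsker class (van der Vaart and Wellner (1996), Lemmas 2.6.15 and 2.6.18, Theorems 2.5.2 and 2.6.7). These functions are $L^2(P)$-continuous in $(a,b)$. Therefore:

**(E)** The process $(a,b)\mapsto\nu_n\phi(a^\tau\cdot-b)$ is asymptotically uniformly equicontinuous in probability on compact sets.

Property (E) also holds for $\phi_j$, which is a linear combination of powers of $\Psi$. We use it in the usual way for estimated parameters (cf. Durbin (1973)), so that only a population mean has to be differentiated.

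**PROOF OF THEOREM 3.2.** By Theorem 3.1 we may take $\mu=0$, $\Sigma=I$ and $B_n=\Sigma_n^{-1/2}$. Put $a_n=B_n\alpha$ and $b_n=a_n^\tau\mu_n$. All error terms below are uniform over $\|\alpha\|=1$. By (A3) and (2.2),

$$a_n=\alpha-\tfrac12(\Sigma_n-I)\alpha+O_p(n^{-1}),$$

and therefore

$$\sqrt n(\|a_n\|-1)=-\tfrac12\alpha^\tau(\nu_nM)\alpha+o_p(1),\qquad\sqrt n\,b_n=\alpha^\tau\nu_nm+o_p(1).$$

By sphericity, $P\phi_j(a^\tau\cdot-b)=F_j(\|a\|,b)$, where $F_j(c,b)=E\phi_j(c\xi-b)$. By (A4) and dominated convergence, $F_j$ is continuously differentiable, with gradient $(\gamma_j,-\beta_j)$ at $(1,0)$. Also $F_j(1,0)=\frac12\int_{-1}^1\ell_j=0$. Together with (E), these facts give

$$n^{-1/2}\sum_{i=1}^n\phi_j(a_n^\tau y_i-b_n)=\nu_n\phi_j(a_n^\tau\cdot-b_n)+\sqrt n\,F_j(\|a_n\|,b_n)=\nu_nf_{j,\alpha}+o_p(1).$$

The processes $\alpha\mapsto\nu_nf_{j,\alpha}$ are asymptotically equicontinuous: (E) applies to the first term of $f_{j,\alpha}$, and the other terms give polynomials in $\alpha$ with $O_p(1)$ coefficients. Their joint finite-dimensional laws converge by the central limit theorem. So they converge jointly, weakly in the supremum norm, to $W(f_{j,\alpha})$. The continuous mapping theorem completes the proof. ∎

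## References

Bhatia, R. (1997). *Matrix Analysis*, Springer, New York.

Carlsson, M. (2018a). Perturbation theory for the matrix square root and matrix modulus, arXiv:1810.01464.

Carlsson, M. (2018b). Perturbation theory for Hermitian matrix-functions based on vector-fields, arXiv:1811.08358.

Coine, C., Le Merdy, C., Potapov, D., Sukochev, F. and Tomskova, A. (2015). Resolution of Peller's problem concerning Koplienko–Neidhardt trace formulae, arXiv:1504.03843.

Cupidon, J., Gilliam, D. S., Eubank, R. and Ruymgaart, F. (2007). The delta method for analytic functions of random operators with application to functional data, *Bernoulli*, **13**, 1179–1194.

Daletskii, Ju. L. and Krein, S. G. (1965). Integration and differentiation of functions of Hermitian operators and applications to the theory of perturbations, *Amer. Math. Soc. Transl. Ser. 2*, **47**, 1–30.

Del Moral, P. and Niclas, A. (2017). A Taylor expansion of the square root matrix function, arXiv:1705.08561.

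Durbin, J. (1973). Weak convergence of the sample distribution function when parameters are estimated, *Ann. Statist.*, **1**, 279–290.

Friedman, J. H. (1987). Exploratory projection pursuit, *J. Amer. Statist. Assoc.*, **82**, 249–266.

Li, G. and Zhang, J. (1993). Sphering and its properties, Tech. Report, Institute of Systems Science, Academia Sinica, Beijing (cited as described in Zhang (1998)).

Löwner, K. (1934). Über monotone Matrixfunktionen, *Math. Z.*, **38**, 177–216.

Okamoto, M. (1973). Distinctness of the eigenvalues of a quadratic form in a multivariate sample, *Ann. Statist.*, **1**, 763–765.

Tao, T. and Vu, V. (2014). Random matrices have simple spectrum, arXiv:1412.1438.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*, Springer, New York.

Zhang, J. (1998). Data sphering: some properties and applications, *Ann. Inst. Statist. Math.*, **50**, 223–240.
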